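# EigenGame Unmatched

Claude

*Autonomous unpublished manuscript*

## How much better is playing games than optimizing?

**Abstract.** μ-EigenGame computes the top $k$ eigenvectors of a covariance matrix with unbiased updates that do not follow the gradient of any objective. We ask whether some objective, perhaps one not yet invented, could do as well. Using Gleason's theorem, we prove that in dimension at least three every per-sample objective for the ordered eigenvectors is a weighted trace on orthonormal frames. Its condition number therefore grows with the *sum* of the inverse eigengaps, while that of the game grows with their *maximum*. For updates that couple any fixed number of samples, we determine the optimal worst-case local rates as the gaps shrink. The best hierarchical game is exactly $2k-1$ times faster than gradient ascent on the best objective, and μ-EigenGame is optimal among single-sample games. A fixed preconditioner of condition number $K$ recovers at most a factor $1+\ln K$.

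## 1 Introduction

Many uses of principal component analysis (PCA) need the individual eigenvectors, in order. When the data are only available through minibatches, there are two common ways to learn them. One is to design a single objective and follow its stochastic gradient. The other is to give each vector its own utility and let the vectors play a game (Gemp et al., 2021).

Gemp et al. (2022) made the second approach data parallel. Their algorithm, μ-EigenGame, has unbiased updates, so these can be averaged over many devices. Their title says that playing games can be better than optimizing, and they argue for designing updates directly. Their evidence compares particular algorithms. It leaves open whether a better objective would remove the advantage.

Unbiased objectives for this problem do exist, and several are known to be poorly conditioned. But an objective may be any function of the vectors and the minibatch. It may use higher moments, couple different samples, prefer certain coordinates, or penalize non-orthogonality in any way. We therefore ask:

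*How fast is the best possible unbiased objective, compared with the best game?*

**Our contributions**: We first show that there is almost nothing to design: **every per-sample objective for PCA is a weighted trace** on orthonormal frames (Theorem 1). This gives the optimal condition number over all such objectives on every dataset with distinct eigenvalues (Theorem 2). We then allow updates that couple $b$ samples and show that **the price of optimizing is exactly $2k-1$** for every $b$ (Theorem 3). Finally, we extend the lower bound to fixed preconditioners and to other parameterizations, including linear autoencoders (Theorems 4 and 5). All rates are local rates of the mean update, which data-parallel averaging approximates.

## 2 Preliminaries and related work

The classical objective for ordered eigenvectors is the weighted trace $\sum_i n_i\hat v_i^\top C\hat v_i$ of Brockett (1991). Siegel (2019) computed its condition number and the weights that minimize it, obtaining a sum of inverse eigengaps. The same sum appears in the analysis of a weighted trace-penalty model by Gao et al. (2023). Bao et al. (2020) proved that two linear autoencoder objectives become ill-conditioned as $k$ grows, and proposed a non-gradient update that is faster empirically. These are the closest earlier results. Each treats one or two specific families of objectives. Our bounds hold for all objectives, and the optimization over weights in Theorem 2 is Siegel's calculation in a different metric.

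Hierarchical updates go back at least to Sanger (1989). Their block triangular Jacobians are used by Gao et al. (2021), and Liao et al. (2025) give rates for a parallel form of deflation. We only need the elementary local calculation in Lemma 1.

Describing all objectives that are optimized by a given statistic is the subject of property elicitation. For the mean there is an infinite-dimensional family, indexed by convex functions (Savage, 1971). Frongillo (2022) showed that weighted traces elicit ordered eigenvectors. Theorem 1 is a converse over the reals, and we know of no earlier one. Lemmas 2 and 3 adapt two standard ideas from this literature: the first-order argument of Osband (1985), and the envelope identity for the optimal expected score. We also use two classical results.

- **Gleason's theorem** (Gleason, 1957). Let $d\ge3$. If $\varphi:\mathcal S^{d-1}\to[0,\infty)$ has the same sum over every orthonormal basis of $\mathbb R^d$, then $\varphi(y)=y^\top Ay$ for a symmetric matrix $A$. Adding a constant extends this to bounded $\varphi$.
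- **Markov's inequality** (see Rivlin, 1990). A polynomial of degree at most $b$ with values in $[-1,1]$ on $[0,1]$ has derivative at most $2b^2$ in absolute value there.

**Notation**: Throughout, $d\ge3$ and $1\le k<d$. A *dataset* $p$ is a finitely supported probability measure on $\mathbb R^d$. We write $C(p)=\int xx^\top dp$, also for signed measures. The dataset and its matrix $C$ are *generic* if the eigenvalues satisfy $\lambda_1>\dots>\lambda_d>0$. We set $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $g_i=\lambda_i-\lambda_{i+1}$.

A *solution* is a matrix $V=(v_1,\dots,v_k)$ of ordered top unit eigenvectors, with any choice of signs. Iterates $\hat V$ lie in the strategy space $\mathcal M=(\mathcal S^{d-1})^k$, which carries the Frobenius norm. Solutions lie in the submanifold $\mathrm{St}$ of orthonormal frames. Since $k<d$, every frame extends to some $U=(v_1,\dots,v_d)\in SO(d)$, and $\mathrm{St}$ is connected.

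For $i<j$, let $UG_{ij}(\theta)$ be $U$ with columns $i$ and $j$ replaced by $v_i\cos\theta+v_j\sin\theta$ and $v_j\cos\theta-v_i\sin\theta$. For $i\le k$, let $Z_{ij}$ be the velocity of the first $k$ columns at $\theta=0$. The $Z_{ij}$ form an orthogonal basis of the tangent space $T_V\mathrm{St}$, and

$$\|Z_{ij}\|^2=2\quad(j\le k),\qquad \|Z_{ij}\|^2=1\quad(j>k).\tag{1}$$

**Definition 1 (Rules).** A *rule of order $b$* assigns to each tuple $(x_1,\dots,x_b)$ a $C^1$ tangent vector field $\Delta=(\Delta_1,\dots,\Delta_k)$ on $\mathcal M$. Its dependence on the samples is arbitrary. Let $\Delta_p$ be its mean over $b$ independent samples from $p$. The rule is

- *unbiased* if $\Delta_p(V)=0$ at every solution $V$ of every generic dataset $p$;
- an *optimizer* if $\Delta$ is the gradient of one objective $\ell(\hat V;x_1,\dots,x_b)$ that is $C^2$ in $\hat V$;
- a (hierarchical) *game* if each $\Delta_i$ depends only on $\hat v_1,\dots,\hat v_i$ and the samples, and $\Delta_1$ is the gradient of a $C^2$ utility.

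This definition admits pseudo-gradients for the later players. The optimal games that we construct use true gradients for all players.

We absorb the step size into $\Delta$ and study the iteration $\hat v_i\leftarrow(\hat v_i+\Delta_{p,i})/\|\hat v_i+\Delta_{p,i}\|$. For an unbiased rule, its linearization at a solution is $I-J$, where $J=-D\Delta_p(V)$. The *rate* $r$ is one minus the spectral radius of $I-J$. When $J$ has positive real eigenvalues, its *condition number* $\kappa$ is the ratio of the largest to the smallest.

**μ-EigenGame.** With step size $\eta$, the rule of Gemp et al. (2022, Algorithm 1) is

$$\Delta_i=\eta\,(I-\hat v_i\hat v_i^\top)\Big(I-\sum_{j<i}\hat v_j\hat v_j^\top\Big)xx^\top\hat v_i .$$

It is an unbiased game of order 1. Averaging it over a minibatch does not change its mean.

**Lemma 1 (Spectrum of the game).** *For μ-EigenGame, the eigenvalues of $J/\eta$ are $\lambda_i-\lambda_j$ for $i\le k$ and $j>i$, together with $\lambda_i$ for $2\le i\le k$. The smallest is $\min_{i\le k}g_i$, and all are at most $\lambda_1$.*

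*Proof.* No player depends on a later one, so $J$ is block triangular. With the earlier players held at their solutions, $\Delta_{p,i}=\eta(I-\hat v_i\hat v_i^\top)C_i\hat v_i$, where $C_i=\sum_{j\ge i}\lambda_jv_jv_j^\top$. The derivative at $v_i$ along $z\perp v_i$ is $\eta(C_i-\lambda_iI)z$. This gives the eigenvalues, and $\lambda_i>g_i$ identifies the smallest. ∎

## 3 Every per-sample objective is a weighted trace

In this section $\ell:\mathrm{St}\times\mathbb R^d\to\mathbb R$ is a per-sample objective and $F_p=\mathbb E_p\,\ell(\cdot,x)$. We assume one of two conditions.

- **(S)** Each $\ell(\cdot,x)$ is $C^1$, and every solution of every generic $p$ is a critical point of $F_p$.
- **(M)** Every solution of every generic $p$ maximizes $F_p$. No regularity is assumed.

We first reduce $\ell$ to a quadratic form in the sample, and then determine how that form depends on the frame. The two lemmas are proved here under (S) and in Appendix A under (M).

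### 3.1 Only second moments matter

Fix a frame $V^\circ$. Subtracting $\ell(V^\circ,x)$ preserves both conditions, so in the proofs we assume $\ell(V^\circ,\cdot)=0$.

**Lemma 2 (Quadratic in the sample).** *There are symmetric matrices $Q(V)$ with $\ell(V,x)=x^\top Q(V)x$.*

*Proof.* Call a finitely supported signed measure $q$ *null* if it has total mass zero and $C(q)=0$. Fix a null $q$ and put $\sigma(V)=\int\ell(V,\cdot)\,dq$.

Given $V$, choose a generic $C$ with solution $V$. For small $\epsilon>0$ there is a dataset $p\ge\epsilon|q|$ with $C(p)=C$. To build it, start from $\epsilon|q|$ and place the remaining mass at suitable multiples of the eigenvectors of $C-\epsilon C(|q|)\succ0$. Then $p\pm\epsilon q$ are also datasets with second moment $C$. By (S), $\sigma$ is critical at $V$. Since $V$ was arbitrary, $\sigma\equiv\sigma(V^\circ)=0$.

So the linear functional $q\mapsto\int\ell(V,\cdot)\,dq$ vanishes on the common kernel of the total mass and the entries of $C(q)$. It is therefore a linear combination of them:

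$$\ell(V,x)=x^\top Q(V)x+c(V).\tag{2}$$

The coefficients are fixed linear combinations of finitely many functions $\ell(\cdot,x)$, so they are as smooth as $\ell$. Applying (S) to both $C$ and $2C$ shows that $c$ is critical everywhere. Hence $c\equiv c(V^\circ)=0$. ∎

### 3.2 From objectives to Gleason's theorem

For $U\in SO(d)$, let $Q(U)$ be the value of $Q$ at the first $k$ columns. Define $f_l(U)=v_l^\top Q(U)v_l$ for all $l\le d$.

**Lemma 3 (Envelope identity).** *The $f_l$ are continuous, and they are Lipschitz along each curve $\theta\mapsto UG_{ij}(\theta)$. Wherever all of them are differentiable along such a curve, $\dot f_l=2\dot v_l^\top Qv_l$. That is,*

$$\dot f_i=-\dot f_j=2v_j^\top Qv_i,\qquad \dot f_l=0\quad(l\ne i,j).\tag{3}$$

*Proof.* The $f_l$ are $C^1$, with $\dot f_l=2\dot v_l^\top Qv_l+v_l^\top\dot Qv_l$. At any point of the curve, apply (S) to $C=\sum_l\lambda_lv_lv_l^\top$. This gives $\sum_l\lambda_l\,v_l^\top\dot Qv_l=0$ for an open set of spectra, so each $v_l^\top\dot Qv_l$ vanishes. ∎

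**Theorem 1 (Rigidity).** *Any $\ell$ satisfying (S) or (M) has the form*

$$\ell(V,x)=\frac12\sum_{i=1}^kn_i\langle v_i,x\rangle^2+h(x)\tag{4}$$

*for some constants $n_i$ and some function $h$.*

*Proof.* By (3), $f_l$ is unchanged by rotations that do not involve column $l$. These generate the stabilizer $SO(d-1)$ of that column. So $f_l(U)=\varphi_l(v_l)$ for a bounded function $\varphi_l$ on the sphere.

Also by (3), $f_i+f_j$ is unchanged by $G_{ij}(\theta)$. Since $d\ge3$, any orthonormal pair $(y,z)$ can serve as columns $i$ and $j$ of a matrix in $SO(d)$. Taking $\theta=\pi$ gives

$$\varphi_i(y)+\varphi_j(z)=\varphi_i(-y)+\varphi_j(-z).$$

Adding the same identity for $(y,-z)$ shows that $\varphi_i$ is even, and hence so is $\varphi_j$. Taking $\theta=\pi/2$ now gives

$$(\varphi_i-\varphi_j)(y)=(\varphi_i-\varphi_j)(z).$$

Any two unit vectors are both orthogonal to some third one, so $\varphi_i-\varphi_j$ is constant. Write $\varphi_i=\varphi_d+n_i/2$, with $n_d=0$.

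The sum $\sum_lf_l$ is unchanged by every $G_{ij}(\theta)$, so it is constant on $SO(d)$. The even function $\varphi_d$ therefore has the same sum over every orthonormal basis. Gleason's theorem gives $\varphi_d(y)=y^\top Ay$, and so

$$v_i^\top(Q(U)-A)v_i=n_i/2 .$$

In particular, the $f_l$ are smooth and (3) holds everywhere. It now reads $v_j^\top Av_i=v_j^\top Q(U)v_i$ for $i\ne j$. We have found every entry of $Q(U)-A$ in the basis $U$:

$$Q(U)=A+\frac12\sum_{i=1}^dn_iv_iv_i^\top .$$

Finally, $Q(U)$ does not depend on the last $d-k$ columns, which forces $n_{k+1}=\dots=n_d=0$. ∎

If $\ell$ depends only on the span of $V$, all $k$ weights must agree. So, up to scale and a function of $x$, squared reconstruction error is the only loss that the principal subspace always minimizes.

The assumption $d\ge3$ is necessary. For $d=2$ and any smooth norm $\omega$ on traceless symmetric matrices, the objective $x^\top\nabla\omega(vv^\top-I/2)\,x$ satisfies (M).

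## 4 The price of optimizing

We now turn rigidity into lower bounds. For an unbiased optimizer with mean objective $F_p$, let $H_{ij}$ be minus the second derivative of $F_p$ along $UG_{ij}(\theta)$ at a solution. The solution is a critical point, so $H_{ij}/\|Z_{ij}\|^2$ is a Rayleigh quotient of the self-adjoint operator $J$.

Set $n_j=0$ for $j>k$. Along this curve the mean of (4) falls by $\frac12(n_i-n_j)(\lambda_i-\lambda_j)\sin^2\theta$, so for that objective

$$H_{ij}=(n_i-n_j)(\lambda_i-\lambda_j).\tag{5}$$

### 4.1 Sum versus maximum

Define

$$\Gamma=\sum_{i<k}\frac2{g_i}+\frac1{g_k}.$$

**Theorem 2 (Optimal conditioning).** *Fix a generic dataset and a solution. The least condition number among all unbiased optimizers of order 1 with $J\succ0$ is*

$$(\lambda_1-\lambda_d)\,\Gamma .$$

*The condition number of μ-EigenGame is at most $\lambda_1\max_{i\le k}1/g_i$.*

*Proof.* The second claim follows from Lemma 1. For the first, the restriction of the objective to $\mathrm{St}$ satisfies (S), so (5) applies. Let $\beta_-$ and $\beta_+$ be the extreme eigenvalues of $J$. Then

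$$(n_i-n_{i+1})g_i\ge\beta_-\|Z_{i,i+1}\|^2\quad(i\le k),\qquad n_1(\lambda_1-\lambda_d)\le\beta_+ .$$

Divide the first inequalities by $g_i$ and sum. By (1), $n_1\ge\beta_-\Gamma$, which proves the lower bound.

To attain it, choose $n_i-n_{i+1}=\|Z_{i,i+1}\|^2/g_i$. Every quotient $H_{ij}/\|Z_{ij}\|^2$ then lies in $[1,(\lambda_1-\lambda_d)\Gamma]$. Lemma 4 in Appendix B, with $P(t)=t$, gives an optimizer on $\mathcal M$ whose eigenvalues are these quotients and possibly 1. ∎

The minimum in Theorem 2 includes objectives tuned to the dataset. The game needs no weights.

### 4.2 Coupling more samples

An objective of order $b$ can estimate polynomials of degree $b$ in $C$, and can therefore adapt its weights to the data. To compare such rules, we fix the scale of the data and take the worst case.

**Definition 2 (Speed).** For an unbiased rule, let $r(g)$ be the infimum of the rate over all solutions of all generic datasets with $\lambda_1\le1$ and $g_1,\dots,g_k\ge g$. The *speed* of the rule is $s=\liminf_{g\downarrow0}r(g)/g$.

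When the gaps are small, the slowest mode of a rule with speed $s>0$ needs about $\ln(1/\varepsilon)/(sg)$ iterations to shrink by a factor $\varepsilon$.

**Theorem 3 (Exact price).** *For every $b\ge1$, among unbiased rules of order $b$,*

$$\sup_{\text{games}}s=2b^2,\qquad\qquad\sup_{\text{optimizers}}s=\frac{2b^2}{2k-1}.$$

*μ-EigenGame with step size $\eta\in(0,2)$ has speed $\eta$, so it approaches the optimum for $b=1$.*

*Proof.* The last claim follows from Lemma 1. Rules approaching both suprema are constructed in Appendix B. We prove the upper bounds here.

Take an optimizer with $s>0$. Then $r>0$ at every solution of every generic dataset with $\lambda_1\le1$. The eigenvalues of $J$ lie in $[r,2)$, so

$$0<r\le H_{ij}/\|Z_{ij}\|^2<2.\tag{6}$$

We first extract an objective of order 1. Fix a dataset $p_0$ with $C(p_0)=I/2$. For generic $p$ and $t\in(0,1]$, the mixture $p_t=(1-t)p_0+tp$ is generic and has the same solutions as $p$. Its mean objective is a polynomial in $t$ of degree at most $b$:

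$$F_{p_t}=F_{p_0}+t\,\mathbb E_p\,\tilde\ell(\cdot,x)+\cdots,\qquad \tilde\ell(\cdot,x)=\sum_{a=1}^b\big(\mathbb E[\ell\mid x_a=x]-F_{p_0}\big).$$

In the last expectation, $x_a$ is set to $x$ and the other samples are drawn from $p_0$. Thus $\tilde\ell$ does not depend on $p$.

At a solution of $p$, the gradient of this polynomial vanishes for all $t\in(0,1]$, so the gradient of each coefficient vanishes. Every frame solves some $p$. Hence $F_{p_0}$ is constant on $\mathrm{St}$, and $\tilde\ell$ satisfies (S). By Theorem 1 and (5), there are weights $n_i$, independent of $p$, such that the curvatures for $p_t$ are polynomials of degree at most $b$ with

$$H_{ij}(t)=t\,(n_i-n_j)(\lambda_i-\lambda_j)+O(t^2).\tag{7}$$

Here the $\lambda_i$ are the eigenvalues of $p$. We apply (7) to two kinds of datasets, both with $\lambda_1\le1$.

*Large gaps bound the weights from above.* By (6), the polynomial $H_{id}(t)/\|Z_{id}\|^2-1$ takes values in $[-1,1]$ on $[0,1]$. Apply Markov's inequality at $t=0$, and let $\lambda_i-\lambda_d\to1$. This gives

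$$n_i\le2b^2\,\|Z_{id}\|^2\qquad(i\le k).\tag{8}$$

*Small gaps force the weights apart.* Let all gaps of $p$ equal $\gamma$, so that all gaps of $p_t$ equal $t\gamma$. Divide the inequality $r\le H_{i,i+1}(t)/\|Z_{i,i+1}\|^2$ by $t\gamma$ and let $t\downarrow0$. This gives

$$n_i-n_{i+1}\ge s\,\|Z_{i,i+1}\|^2\qquad(i\le k).\tag{9}$$

Summing (9) and using (1) and (8), we obtain $(2k-1)s\le n_1\le2b^2$.

For a game, $J$ is block triangular, so its rate is at most the rate of player 1. That player is an unbiased optimizer for a single vector. The argument above used only positivity of the rate and its behavior on datasets with all gaps equal. Applied to player 1, it gives $s\le2b^2$. ∎

In particular, an objective must couple at least $\sqrt{2k-1}$ samples to match what μ-EigenGame does with one.

### 4.3 Preconditioners and other parameterizations

A natural response is to give each vector its own step size. More generally, fix any inner product on $\mathbb R^{d\times k}$ whose norm satisfies

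$$\|Z\|^2\le\|Z\|_*^2\le K\|Z\|^2,\tag{10}$$

and take gradients on $\mathcal M$ with respect to it. We call the result a *$K$-preconditioned optimizer*. The next two theorems are proved in Appendix C.

**Theorem 4 (Logarithmic gain).** *Every unbiased $K$-preconditioned optimizer of order $b$ has*

$$s\le\frac{2b^2(1+\ln K)}{2k-1}.$$

*For $k\ge2$, per-vector step sizes give speeds approaching $2b^2\tanh\frac{\ln K}{2k-2}$.*

Reaching any fixed fraction of the game's speed therefore takes $K=e^{\Theta(k)}$.

Other objectives leave the spheres and encode eigenvalues in the lengths of the vectors or in extra parameters. Once the spectrum is fixed, their optimum is typically an affine function of $V$. The next bound covers them, even if the objective is designed for that one spectrum.

**Theorem 5 (Known spectrum).** *Fix a generic spectrum. Let $\Theta:\mathbb R^{d\times k}\to\mathbb R^N$ be affine and injective, and let $K$ be the ratio of the extreme squared singular values of its linear part. Let $\ell(\vartheta,x)$ be $C^2$ in $\vartheta\in\mathbb R^N$. Suppose that for every dataset with this spectrum and every solution $V$:*

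- *$\Theta(V)$ is a critical point of the mean objective;*
- *on directions tangent to $\Theta(\mathrm{St})$, the negative Hessian there has Rayleigh quotients in a fixed interval $[\beta_-,\beta_+]\subset(0,\infty)$.*

*Then*

$$\frac{\beta_+}{\beta_-}\ge\Gamma\cdot\max\Big\{\frac{\lambda_1-\lambda_d}{K},\ \frac{\lambda_k-\lambda_d}{1+\ln K}\Big\}.$$

The models of Bao et al. (2020) and Gao et al. (2023) have optima of this form, with eigenvectors scaled column by column. For $k\ge2$, Cauchy–Schwarz gives $\Gamma\ge2(k-1)^2/(\lambda_1-\lambda_k)$, so the ratio is at least $2(k-1)^2/K$. The quadratic growth that Bao et al. found for nested dropout is thus shared by every such objective with bounded $K$.

## 5 Examples

Theorem 2 says on which datasets the game has a large advantage. If $\lambda_d\le g_1$, Lemma 1 gives μ-EigenGame the condition number $(\lambda_1-\lambda_d)/\min_{i\le k}g_i$. The best per-sample objective is then worse by exactly $\Gamma\min_{i\le k}g_i$. The table evaluates this formula, with $d$ large enough that $\lambda_d\le g_1$.

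| Spectrum | $\lambda_i$ | Ratio of condition numbers |
|---|---|---|
| Linear | $d+1-i$ | $2k-1$ |
| Power law | $i^{-\alpha}$, $\alpha>0$ | $\sim 2k/(\alpha+2)$ as $k\to\infty$ |
| Exponential | $\xi^i$, $0<\xi<1$ | $1+2\sum_{m=1}^{k-1}\xi^m<\frac{1+\xi}{1-\xi}$ |

The advantage is of order $k$ when a constant fraction of the gaps are comparable to the smallest. It is bounded when a few gaps dominate $\Gamma$.

Gemp et al. (2022) use $k=256$ in their largest experiment. For that $k$, the worst-case factor in Theorem 3 is $511$. A fixed preconditioner would need $K>10^{110}$ to reach half the optimal speed of a game.

## 6 Discussion

### 6.1 What a shared objective costs

By (5), an objective responds to the gap between eigenvectors $i$ and $j$ with weight $n_i-n_j$. These weights add along the chain $1,2,\dots,k+1$. The step size is limited by the whole chain, while convergence is limited by its weakest link. In μ-EigenGame every pair has weight one, which additivity forbids.

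The constant $2k-1$ counts moving vectors. Each of the first $k-1$ links rotates two of them, and the last link rotates one. The advantage does not depend on the stop-gradient operator of Gemp et al. (2022), since the optimal games in Appendix B do not use it.

### 6.2 Scope of the separation

We make no claim about global convergence or sample efficiency. Tuned heavy-ball momentum replaces $\kappa$ by $\sqrt\kappa$ in the linearized iteration count (Polyak, 1964). This applies to both sides of Theorem 2 because both spectra are real, so the gap there becomes its square root.

Theorem 4 concerns fixed preconditioners. A metric that varies with the iterate can give $Z_{ij}$ squared length $n_i-n_j$, cancel the weights in (5), and reproduce the game's rates. Our bounds also do not cover adaptive step sizes, or methods that store an estimate of $C$.

## 7 Conclusion

On orthonormal frames, unbiasedness leaves the designer of a per-sample PCA objective only $k$ weights to choose. No choice matches μ-EigenGame in the worst case when $k\ge2$. Coupling more samples accelerates games and objectives equally, and the ratio of their optimal speeds remains $2k-1$. This gives a precise sense in which playing games is better than optimizing.

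## References

- X. Bao, J. Lucas, S. Sachdeva, R. Grosse. Regularized linear autoencoders recover the principal components, eventually. *NeurIPS*, 2020. arXiv:2007.06731.
- R. W. Brockett. Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. *Linear Algebra Appl.* 146, 1991.
- R. Frongillo. Quantum information elicitation. arXiv:2203.07469, 2022.
- W. Gao, Y. Li, B. Lu. Global convergence of triangularized orthogonalization-free method. arXiv:2110.06212, 2021.
- W. Gao, Y. Li, H. Shen. Weighted trace-penalty minimization for full configuration interaction. arXiv:2301.07270, 2023.
- I. Gemp, B. McWilliams, C. Vernade, T. Graepel. EigenGame: PCA as a Nash equilibrium. *ICLR*, 2021. arXiv:2010.00554.
- I. Gemp, B. McWilliams, C. Vernade, T. Graepel. EigenGame Unloaded: When playing games is better than optimizing. *ICLR*, 2022. arXiv:2102.04152.
- A. M. Gleason. Measures on the closed subspaces of a Hilbert space. *J. Math. Mech.* 6, 1957.
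- F. Liao, W. Su, A. Kyrillidis. Provable model-parallel distributed principal component analysis with parallel deflation. *CPAL*, 2025. arXiv:2502.17615.
- K. Osband. *Providing Incentives for Better Cost Forecasting*. PhD thesis, UC Berkeley, 1985.
- B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4, 1964.
- T. J. Rivlin. *Chebyshev Polynomials*, 2nd ed. Wiley, 1990.
- T. D. Sanger. Optimal unsupervised learning in a single-layer linear feedforward neural network. *Neural Networks* 2, 1989.
- L. J. Savage. Elicitation of personal probabilities and expectations. *J. Amer. Statist. Assoc.* 66, 1971.
- J. W. Siegel. Accelerated optimization with orthogonality constraints. arXiv:1903.05204, 2019.

## A Rigidity without smoothness

**Proof of Lemma 2 under (M).** Fix a null $q$ and define $\sigma$ as before. Consider a segment of generic matrices from $C_0$ to $C_1$, possibly of length zero. Choose $\epsilon>0$ and datasets $p_0,p_1\ge\epsilon|q|$ with these second moments. Put $p_t=(1-t)p_0+tp_1$, let $V_t$ be any solution of $p_t$, and set

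$$\nu(t)=\int\ell(V_t,\cdot)\,d(p_1-p_0).$$

The frame $V_t$ is optimal for $p_t\pm\epsilon q$, and $V_{t'}$ is optimal for $p_{t'}$. Compare each frame with the other and add the two inequalities. The two signs together give

$$\epsilon\,|\sigma(V_t)-\sigma(V_{t'})|\le(t-t')\big(\nu(t)-\nu(t')\big).$$

Summing over a partition of $[0,1]$ into $L$ equal intervals gives

$$\epsilon\,|\sigma(V_1)-\sigma(V_0)|\le\frac{\nu(1)-\nu(0)}{L}.$$

Letting $L\to\infty$ shows that $\sigma(V_1)=\sigma(V_0)$.

The set of generic matrices is open. It is also connected, being the image of $SO(d)$ times a convex set under $(U,\Lambda)\mapsto U\Lambda U^\top$. So any two generic matrices are joined by a polygonal path of generic matrices. Thus $\sigma\equiv\sigma(V^\circ)=0$, and (2) follows as before.

Now apply (M) to $tC$, where $V$ solves $C$, and let $t\downarrow0$. This gives $c(V)\ge c(V')$ for all frames $V,V'$. Hence $c\equiv0$. ∎

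**Proof of Lemma 3 under (M).** The function $\Phi(C)=\sup_V\langle Q(V),C\rangle$ is convex. By (M) it is finite on the open set of generic matrices, so it is locally Lipschitz there. Moreover,

$$\Phi(U\Lambda U^\top)=\sum_l\lambda_lf_l(U).$$

Taking $d$ linearly independent generic spectra shows that each $f_l$ is Lipschitz on $SO(d)$.

Along a rotation curve $U(\theta)$, put $C_\theta=U(\theta)\Lambda U(\theta)^\top$. For fixed $\theta_0$, the function $\Phi(C_\theta)-\langle Q(U(\theta_0)),C_\theta\rangle$ is nonnegative and vanishes at $\theta_0$. If all $f_l$ are differentiable there, then

$$\sum_l\lambda_l\big(\dot f_l-2\dot v_l^\top Qv_l\big)=0 .$$

This holds for an open set of spectra, so each term in parentheses vanishes. ∎

## B Optimal rules

We allow per-vector step sizes from the start. Let $\|Z\|_*^2=\sum_im_i\|z_i\|^2$, where the $z_i$ are the columns of $Z$ and $m_i>0$. Put $m_j=0$ for $j>k$. The $Z_{ij}$ remain orthogonal, and $\|Z_{ij}\|_*^2=m_i+m_j$. Ordinary gradients correspond to $m_1=\dots=m_k=1$.

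**Lemma 4 (Prescribed spectra).** *Let $P$ be a polynomial of degree at most $b$ with $P(0)=0$, and let $n_1,\dots,n_k$ be any weights. There are unbiased rules of order $b$ of the following two kinds. At every solution, $J$ has the listed eigenvalues, indexed by $i\le k$ and $i<j\le d$, and all its other eigenvalues equal 1.*

1. *An optimizer for the norm $\|\cdot\|_*$, with eigenvalues $\dfrac{n_i-n_j}{m_i+m_j}\,P(\lambda_i-\lambda_j)$.*
2. *A game in which every player follows a true gradient, with eigenvalues $P(\lambda_i-\lambda_j)$.*

*Proof.* Write $P(t)=\tau t+t^2R(t)$. For $\hat V\in\mathrm{St}$, put $B=\hat V^\top C\hat V$ and $\rho_i=(I-\hat V\hat V^\top)C\hat v_i$. Define

$$F=\frac\tau2\sum_in_iB_{ii}-\frac12\sum_{i<j\le k}(n_i-n_j)R(B_{ii}-B_{jj})B_{ij}^2-\frac12\sum_in_i\,\rho_i^\top R(B_{ii}I-C)\rho_i .\tag{11}$$

This is a polynomial of degree at most $b$ in the entries of $C$. In each monomial, replace the $a$th factor by the corresponding entry of $x_ax_a^\top$. The result is an objective $\ell$ of order $b$ with mean $F$.

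At a solution, the first sum in (11) is critical, and the other two vanish to second order. So the solution is a critical point on $\mathrm{St}$.

To find the Hessian, move along $Ue^{\theta\Omega}$, where $\Omega$ is skew with $\Omega_{ji}=z_{ij}$ for $i\le k$, $j>i$. The frame has velocity $Z=\sum z_{ij}Z_{ij}$. The first term of (11) has second derivative

$$\frac\tau2\sum_in_i\,[[\Lambda,\Omega],\Omega]_{ii}=-\tau\sum(n_i-n_j)(\lambda_i-\lambda_j)z_{ij}^2 .$$

For the other terms we only need

$$\dot B_{ij}=(\lambda_j-\lambda_i)z_{ij},\qquad \dot\rho_i=\sum_{j>k}(\lambda_j-\lambda_i)z_{ij}v_j .$$

Adding the three contributions gives

$$-\operatorname{Hess}F[Z,Z]=\sum(n_i-n_j)P(\lambda_i-\lambda_j)\,z_{ij}^2 .\tag{12}$$

We now extend $\ell$ to $\mathcal M$. Let $\pi$ be the nearest-point projection onto $\mathrm{St}$ in the norm $\|\cdot\|_*$. It is smooth in a neighborhood of $\mathrm{St}$. Use the objective

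$$\ell(\pi(\hat V);x_1,\dots,x_b)-\tfrac12\|\hat V-\pi(\hat V)\|_*^2,$$

multiplied by a smooth cutoff that is supported in this neighborhood and equals 1 near $\mathrm{St}$. Solutions remain critical points. At a solution, $D\pi$ is the orthogonal projection onto $T_V\mathrm{St}$ for $\|\cdot\|_*$. The negative Hessian is therefore the direct sum of (12) on $T_V\mathrm{St}$ and $\|\cdot\|_*^2$ on its orthogonal complement in $T_V\mathcal M$. This proves part 1.

For part 2, let $f$ be the function (11) for a single vector with weight 1. The same calculation shows that $f$ is critical at every eigenvector $v_i$. Its negative Hessian there has eigenvalue $P(\lambda_i-\lambda_j)$ on $v_j$. Give player $i$ the mean utility

$$u_i=f\Big(\frac{\tilde v_i}{\|\tilde v_i\|}\Big)-\frac12\sum_{j<i}\langle\hat v_i,\hat v_j\rangle^2,\qquad \tilde v_i=\Big(I-\sum_{j<i}\hat v_j\hat v_j^\top\Big)\hat v_i,$$

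smoothly cut off near $\tilde v_i=0$, and estimate it from samples as before.

Hold the earlier players at their solutions. Then $u_i$ is critical at $v_i$, and the differential of $\hat v_i\mapsto\tilde v_i/\|\tilde v_i\|$ there is the projection onto the span of the $v_j$ with $j>i$. So the $i$th diagonal block of $J$ has eigenvalue $P(\lambda_i-\lambda_j)$ for $j>i$ and eigenvalue 1 for $j<i$. Since $J$ is block triangular, part 2 follows. ∎

**Approaching the suprema in Theorem 3.** We use the Chebyshev polynomial $T_b$, as in classical polynomial acceleration. For $\delta\in(0,1)$, let

$$P(t)=(1-\delta)\big(1-T_b(1-2t)\big)+\delta t .$$

Then $P(0)=0$ and $\tau=P'(0)=2b^2(1-\delta)+\delta$. On $[0,1]$ we have $\delta t\le P(t)\le2-\delta$. In particular, $\min_{[g,1]}P=P(g)$ for all small $g$.

Suppose that all ratios $(n_i-n_j)/(m_i+m_j)$ lie in $[w,1]$, with $w\ge0$. For small $g$, the optimizer of Lemma 4 has $r(g)\ge\min\{\delta,wP(g)\}$. Hence

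$$s\ge w\tau,\qquad\text{and}\qquad w\tau\to2b^2w\quad\text{as }\delta\downarrow0.\tag{13}$$

The choice $m_i=1$ and $n_i=\frac{2(k-i)+1}{2k-1}$ gives $w=\frac1{2k-1}$. The game of Lemma 4 satisfies (13) with $w=1$. This completes the proof of Theorem 3. ∎

## C Preconditioning and reparameterization

For a general norm satisfying (10), let $m_i\in[1,K]$ be the average of $\|ye_i^\top\|_*^2$ over unit vectors $y$, where $e_i$ is the $i$th coordinate vector of $\mathbb R^k$. Put $m_j=0$ for $j>k$. Averaging over Haar measure on $SO(d)$ gives

$$\int\|Z_{ij}\|_*^2\,dU=m_i+m_j .\tag{14}$$

For $j>k$ this is the definition. For $j\le k$ we have $Z_{ij}=v_je_i^\top-v_ie_j^\top$. The cross term averages to zero, because it changes sign when we flip $v_i$ together with a third column.

**Lemma 5 (Length of a chain).** *Suppose that $1\le m_i\le K$, $a_i\le m_i$ and $w_i>0$ for $i\le k$, and that $a_{k+1}=m_{k+1}=0$. If $a_i-a_{i+1}\ge w_i(m_i+m_{i+1})$ for all $i\le k$, then*

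$$2\sum_{i<k}w_i+w_k\le1+\ln K .$$

*Proof.* Let $\psi(a)=\max\{1,a\}$. It is convex, and $\psi(a_i)\le m_i$ for $i\le k$. For $i<k$, its average on $[a_{i+1},a_i]$ is therefore at most $(m_i+m_{i+1})/2$. Jensen's inequality gives

$$\int_{a_{i+1}}^{a_i}\frac{da}{\psi(a)}\ge\frac{2(a_i-a_{i+1})}{m_i+m_{i+1}}\ge2w_i .$$

On $[0,a_k]$ we have $\psi\le m_k$, so that interval contributes at least $w_k$. The total is at most $\int_0^Kda/\psi(a)=1+\ln K$. ∎

**Proof of Theorem 4.** Assume $s>0$. The operator $J$ is self-adjoint for $\|\cdot\|_*$, so the proof of Theorem 3 gives (8) and (9) in that norm. They hold for every eigenbasis $U$, with the same weights $n_i$. Average them using (14), and apply Lemma 5 with $a_i=n_i/(2b^2)$ and $w_i=s/(2b^2)$. This is the upper bound.

For the construction, take $n_i=m_i=K^{(k-i)/(k-1)}$ in Appendix B. The ratio $(n_i-n_j)/(m_i+m_j)$ equals $\tanh\frac{(j-i)\ln K}{2k-2}$ for $j\le k$, and equals 1 for $j>k$. Now apply (13). ∎

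**Proof of Theorem 5.** Rescale $\vartheta$ so that $\|Z\|_*=\|\Theta(Z)-\Theta(0)\|$ satisfies (10). This does not change $\beta_+/\beta_-$.

The derivation of (2) used only one matrix $C$ for each frame, so it applies with a fixed spectrum. On $\mathrm{St}$ it gives

$$\ell(\Theta(V),x)=x^\top Q(V)x+c(V)+h(x),$$

with $Q$ and $c$ of class $C^2$. Write $G=G_{ij}(\theta)$. By hypothesis,

$$H_{ij}(U)=-\frac{d^2}{d\theta^2}\Big|_{\theta=0}\Big[\langle Q(UG),U\Lambda U^\top\rangle+c(UG)\Big]$$

lies between $\beta_-\|Z_{ij}\|_*^2$ and $\beta_+\|Z_{ij}\|_*^2$.

Let $\bar Q=\int U^\top Q(U)U\,dU$. By right invariance of Haar measure, the average of the bracket is $\langle\bar Q,G^\top\Lambda G\rangle$ plus a constant. The off-diagonal entries of $G^\top\Lambda G$ are odd in $\theta$. Its $i$th and $j$th diagonal entries change by $\mp(\lambda_i-\lambda_j)\sin^2\theta$. Therefore

$$\int H_{ij}(U)\,dU=(n_i-n_j)(\lambda_i-\lambda_j),\qquad n_i=2(\bar Q_{ii}-\bar Q_{dd}).$$

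Since $Q(U)$ does not depend on the last $d-k$ columns, invariance also gives $n_j=0$ for $j>k$. By (14), for all $i\le k$,

$$(n_i-n_{i+1})g_i\ge\beta_-(m_i+m_{i+1}),\qquad n_i(\lambda_i-\lambda_d)\le\beta_+m_i .$$

The first inequalities show that the $n_i$ are positive and that $n_1\ge\beta_-\Gamma$. The second, at $i=1$, then gives $\beta_+/\beta_-\ge(\lambda_1-\lambda_d)\Gamma/K$. The remaining bound is Lemma 5 with

$$a_i=\frac{n_i(\lambda_k-\lambda_d)}{\beta_+},\qquad w_i=\frac{\beta_-(\lambda_k-\lambda_d)}{\beta_+\,g_i}.$$

∎
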